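\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}

\title{An Elementary Proof of Identifiability for SVARMA Models
with Independent and Non-Gaussian Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

This paper gives a short and self-contained proof that stable and invertible
structural vector autoregressive moving average (SVARMA) models with
independent shocks, at most one of them Gaussian, are identified up to the
order and the scale of the shocks. The Darmois--Skitovich theorem, on which
the original proof rests, is replaced by one estimate from the textbook proof
of the central limit theorem. The shocks need neither densities nor moments
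beyond the second. If no shock is Gaussian, the same estimate also makes
invertibility unnecessary.

\medskip\noindent
Keywords: SVARMA models, independent components, characteristic functions,
identifiability

\noindent
JEL classification: C32, C51

\section{Introduction}

\citet{LMS17} proved that independence and non-Gaussianity determine the
shocks of a structural vector autoregression up to order and scale, and
\citet[Theorem 1]{Fun19} carried this result over to SVARMA models. The
latter theorem is the subject of this article. We prove it under its original
assumptions. The likelihood theory which \citet{Fun19} builds on it is not
revisited.

Second moments determine the standardized shocks up to an orthogonal matrix,
and the difficulty is to show that this matrix is a signed permutation. Like
\citet{Com94}, both articles deduce this from the Darmois--Skitovich theorem
\citep[Theorem 3.1.1]{KLR73}. Its classical proof solves a functional equation
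by finite differences and then applies Marcinkiewicz's theorem, which rests on
complex analysis; see \citet{For26} for a complete account. The shortest
alternative known to us studies the Hessian of the log-density
\citep{The04,BBS22,HKM23}. Other arguments use the equality case of the
entropy power inequality \citep{RK22} or of an inequality for the Wasserstein
distance \citep{JS05,JBB26}.

Our proof uses the orthogonal matrix and its inverse together. Once the shocks
which two representations share up to sign are set aside, each remaining shock
of either representation is a sum of independent shocks of the other, with
weights of modulus at most some $\rho<1$. The largest deviation of their
characteristic functions from the Gaussian one on $[-r,r]$, suitably weighted,
is then at most the largest deviation on $[-\rho r,\rho r]$. Hence it is zero.

The ingredients are old. Iterating a distributional identity to obtain
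normality goes back to \citet{Pol23} and is a familiar approach to the
Kac--Bernstein theorem on independent sums and differences; see \citet{Bry95}
for these characterizations. \citet{Don81} applied a characterization of
P\'olya's type to scalar deconvolution, and the central limit theorem is the
customary heuristic for independent component analysis
\citep[Section 3.1]{HKM23}. Our measure of deviation is the Fourier metric of
\citet{GTW95}, restricted to an interval. What we add is the observation that
one maximum, taken over the shocks of both representations, turns this
iteration into a complete proof for an arbitrary orthogonal matrix and shocks
with different distributions. We are not aware of an earlier proof of this
form. The second-order part of the argument is classical \citep{Han69} and is
proved here as well.

Section 2 describes the model. Section 3 contains the proof, a comparison with
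earlier proofs, and an extension to non-invertible systems. Section 4
concludes.

The symbol $z$ stands for both a complex number and the lag operator, a prime
denotes transposition, and $\overset{d}{=}$ is equality in distribution. A
signed permutation matrix has exactly one non-zero entry, equal to $\pm1$, in
each row and each column. A random variable $V$ is standardized if it has mean
zero and variance one. Its characteristic function is
$\varphi_V(s)=\E(e^{isV})$. We take two textbook facts for granted
\citep[Section 3.3]{Dur19}: $\varphi_V$ determines the distribution of $V$,
and for standardized $V$
\begin{equation}\label{eq:taylor}
\varphi_V(s)=1-s^2/2+o(s^2),\qquad s\to0.
\end{equation}

\section{Model}\label{sec:model}

Fix $n$, $p$ and $q$, and consider the $n$-dimensional equation
\[
a(z)y_t=b(z)B\varepsilon_t,\qquad
a(z)=I_n-\sum_{j=1}^{p}a_jz^j,\qquad
b(z)=I_n+\sum_{j=1}^{q}b_jz^j,
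\]
with real coefficients. The matrix $B$ is non-singular with unit diagonal. The
vectors $\varepsilon_t$, $t\in\mathbb{Z}$, are i.i.d.\ with mean zero and
covariance matrix $\Sigma^2$, where $\Sigma$ is diagonal with positive
diagonal entries. As in \citet{Fun19}, we require
\begin{align}
\det a(z)&\neq0\quad\text{for }|z|\le1
  &&\text{(stability)},\label{eq:stable}\\
\det b(z)&\neq0\quad\text{for }|z|\le1
  &&\text{(invertibility)},\label{eq:invertible}\\
\operatorname{rank}\,(a(z),b(z))&=n\quad\text{for }z\in\mathbb{C}
  &&\text{(left-coprimeness)},\label{eq:coprime}\\
\operatorname{rank}\,(a_p,b_q)&=n,\label{eq:rank}
\end{align}
with $a_0=-I_n$ and $b_0=I_n$ in case $p$ or $q$ is zero.

By \eqref{eq:stable} and \eqref{eq:invertible}, both
$k(z)=a(z)^{-1}b(z)=\sum_{j\ge0}k_jz^j$ and $k(z)^{-1}$ are power series with
constant term $I_n$ and geometrically decaying coefficients. Writing
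$u_t=B\varepsilon_t$, the stationary solution satisfies
\begin{equation}\label{eq:filters}
y_t=k(z)u_t,\qquad u_t=k(z)^{-1}y_t.
\end{equation}

A system consists of $a(z)$, $b(z)$, $B$ and the distribution of
$\varepsilon_t$. Two systems are observationally equivalent if their
stationary solutions have the same distribution as processes. Quantities
belonging to the second system carry a star.

\section{Identification of the Shocks and the Dynamics}

The only further requirement on the shocks is

\begin{assumption}\label{ass:shocks}
The $n$ components of $\varepsilon_t$ are independent, and no more than one of
them is Gaussian.
\end{assumption}

For intuition, let $X_1,X_2$ be independent and standardized, and suppose that
$Y_1=(X_1+X_2)/\sqrt2$ and $Y_2=(X_1-X_2)/\sqrt2$ are independent too. Then
$X_1=(Y_1+Y_2)/\sqrt2$ is distributed as a sum of four independent terms, each
a copy of $X_1$ or $X_2$ with weight $\pm1/2$. The same holds for $X_2$.
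Repeating the substitution makes the weights arbitrarily small, so the central
limit theorem forces normality. The proof below does this for every orthogonal
matrix without writing out the iterated sums.

\subsection{Excluding Rotations}

\begin{lem}\label{lem:rotation}
Let $X$ and $Y=QX$, $Q\in\mathbb{R}^{n\times n}$, be random vectors, each with
independent standardized components. If at most one component of $X$ is
Gaussian, then $Q$ is a signed permutation matrix.
\end{lem}

\begin{proof}
Since $QQ'=\E(YY')=I_n$, we have $X=Q'Y$, and all rows and columns of $Q$ have
length one. An entry $\pm1$ is thus the only non-zero entry in its row and
column. Deleting this row and column, with the corresponding components of $Y$
and $X$, preserves the hypotheses. If the lemma fails, we may therefore assume
that $\rho=\max_{j,l}|Q_{jl}|<1$, and in particular that $n\ge2$.

Put $g(s)=e^{-s^2/2}$ and, for $r>0$,
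\[
\delta(r)=\max_V\ \sup_{0<|s|\le r}\frac{|\varphi_V(s)-g(s)|}{s^2},
\]
where $V$ runs through the components of both $X$ and $Y$. By
\eqref{eq:taylor}, $\delta(r)$ is finite and tends to zero as $r\to0$.

Each $V$ equals $\sum_lc_lW_l$, where the $W_l$ are the independent components
of the other vector, $\sum_lc_l^2=1$ and $|c_l|\le\rho$. Hence, for $|s|\le r$,
\begin{equation}\label{eq:key}
\begin{split}
|\varphi_V(s)-g(s)|
&=\Big|\prod_l\varphi_{W_l}(c_ls)-\prod_lg(c_ls)\Big|\\
&\le\sum_l|\varphi_{W_l}(c_ls)-g(c_ls)|
\le\sum_lc_l^2s^2\,\delta(\rho r)=s^2\,\delta(\rho r).
\end{split}
\end{equation}
The first inequality follows by exchanging the factors one at a time, since
all of them have modulus at most one. Thus
\[
\delta(r)\le\delta(\rho r)\le\delta(\rho^2r)\le\cdots\longrightarrow0
\]
for every $r>0$. So $\varphi_V=g$ for every $V$, and $X$ has $n\ge2$ Gaussian
components, a contradiction.
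\end{proof}

\subsection{Recovering the System}

The lag polynomials are recovered from $k(z)$ by the following result of
\citet{Han69}.

\begin{lem}\label{lem:polynomials}
If two systems have $k^*(z)=k(z)$, then $a^*(z)=a(z)$ and $b^*(z)=b(z)$.
\end{lem}

\begin{proof}
The rational matrix $U=a^*a^{-1}$ satisfies $(a^*,b^*)=U(a,b)$ and $U(0)=I_n$.
Given $z_0\in\mathbb{C}$, use \eqref{eq:coprime} to choose $n$ columns of
$(a,b)$ forming a matrix $N$ which is non-singular at $z_0$. If $N^*$ consists
of the same columns of $(a^*,b^*)$, then $U=N^*N^{-1}$ has no pole at $z_0$.
Hence $U$ is a polynomial, say of degree $d$ with leading coefficient
$U_d\neq0$. If $d\ge1$, the coefficients of $z^{p+d}$ in $a^*=Ua$ and of
$z^{q+d}$ in $b^*=Ub$ give $U_d(a_p,b_q)=0$, contrary to \eqref{eq:rank}. So
$U=I_n$.
\end{proof}

Together, the two lemmas give

\begin{thm}[\citealp{Fun19}, Theorem 1]\label{thm:main}
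Two systems as in Section \ref{sec:model} which satisfy Assumption
\ref{ass:shocks} are observationally equivalent if and only if
\begin{equation}\label{eq:class}
a^*(z)=a(z),\qquad b^*(z)=b(z),\qquad B^*=BPD,\qquad
\varepsilon_t^*\overset{d}{=}(PD)^{-1}\varepsilon_t
\end{equation}
for a permutation matrix $P$ and a non-singular diagonal matrix $D$.
\end{thm}

\begin{proof}
Under \eqref{eq:class}, the i.i.d.\ sequences $(u_t)$ and $(u_t^*)$ have the
same distribution and pass through the same filter, so the systems are
equivalent.

Conversely, let $(y_t)$ and $(y_t^*)$ have the same distribution. By
\eqref{eq:filters}, $(\varepsilon_t^*)$ is obtained by filtering $(y_t^*)$.
Applying that filter to $(y_t)$ instead, we may assume that $y_t^*=y_t$ for
all $t$. Let $H_{t-1}$ be the closed linear span in $L^2$ of the components of
$y_{t-1},y_{t-2},\ldots$ By the first equation in \eqref{eq:filters}, the
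components of $u_t$ and of $u_t^*$ are orthogonal to $H_{t-1}$. By the second,
those of $u_t-u_t^*$ lie in $H_{t-1}$, because the term $y_t$ cancels.
Therefore $u_t=u_t^*$.

It follows that $k_j\Omega=\E(y_tu_{t-j}')=k_j^*\Omega$ for all $j\ge0$, where
$\Omega=B\Sigma^2B'$ is non-singular. Thus $k^*=k$, and Lemma
\ref{lem:polynomials} gives $a^*=a$ and $b^*=b$.

Finally, $u_t=u_t^*$ says that $X=\Sigma^{-1}\varepsilon_t$ and
$Y=(\Sigma^*)^{-1}\varepsilon_t^*$ satisfy $Y=QX$ with
$Q=(B^*\Sigma^*)^{-1}B\Sigma$. By Lemma \ref{lem:rotation}, $Q$ is a signed
permutation matrix. Hence $B^{-1}B^*=\Sigma Q'(\Sigma^*)^{-1}$ has the form
$PD$, and $\varepsilon_t^*=(B^*)^{-1}B\varepsilon_t=(PD)^{-1}\varepsilon_t$.
\end{proof}

Because $B^*$ has unit diagonal, a permutation $P$ occurs in \eqref{eq:class}
exactly when $BP$ has no zero on its diagonal, and then $D_{jj}=1/(BP)_{jj}$.
Each equivalence class thus contains at most $n!$ systems.

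The saving over earlier proofs lies in Lemma \ref{lem:rotation}. In contrast
to the Darmois--Skitovich route, it needs no functional equation to be solved
and no complex analysis. The Hessian argument is short if the log-densities
are twice differentiable, as assumed in \citet[Section 3.2]{HKM23}, but
Assumption \ref{ass:shocks} also admits uniform, Laplace and discrete shocks.
To reach these, that argument needs a second stage. One can smooth the shocks
with Gaussian noise and remove the noise afterwards
\citep[Appendix D]{BBS22}, or take logarithms of characteristic functions near
the origin and then extend the local conclusion to the whole line. Estimate
\eqref{eq:key} applies directly to all admissible distributions and on the
whole line. It involves no logarithm, no differential equation and no function
of several variables. The entropy and transport arguments must establish an
inequality and then characterize equality in it. Here the inequality is the
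triangle inequality, and its equality case is never needed.

\subsection{Extension: Non-Invertible Systems}

This subsection is not needed for Theorem \ref{thm:main}. Estimate
\eqref{eq:key} does not depend on the number of summands, so it can be applied
to the shocks of all dates at once. This gives, with second moments only, a
result of the kind studied by \citet{CH04}, \citet{GMR20}, \citet{Vel23} and
\citet{Fun24}.

\begin{thm}
If no component of $\varepsilon_t$ is Gaussian, Theorem \ref{thm:main} remains
true when \eqref{eq:invertible} is dropped for both systems.
\end{thm}

\begin{proof}
Only the necessity of \eqref{eq:class} needs a new argument. Write
$y_t=K(z)X_t$ with $K(z)=k(z)B\Sigma$ and $X_t=\Sigma^{-1}\varepsilon_t$, and
let $H$ be the closed linear span of the components of all $y_t$. If
$\sum_tc_t'X_t$, with square summable $c_t\in\mathbb{R}^n$, is orthogonal to
$H$, then $\sum_jK_jc_{t-j}=0$ for all $t$. This means that
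$K(z)\sum_tc_tz^t=0$ almost everywhere on the unit circle. As $\det K$ is
rational and non-zero at the origin, all $c_t$ vanish. So the variables
$X_{l,t}$ form an orthonormal basis of $H$, and $(X_t)$ is a mean-square limit
of finite time-invariant filters of $(y_t)$. The same holds for
$Y_t=(\Sigma^*)^{-1}\varepsilon_t^*$ and $(y_t^*)$, so we may again assume that
$y_t^*=y_t$.

We now have two orthonormal bases of $H$, each consisting of independent
variables. The infinite matrix with entries $\E(Y_{j,t}X_{l,\tau})$ which
relates them has rows and columns of length one. Its entries depend only on
$(j,l,t-\tau)$, so they take only finitely many values of modulus above $1/2$.
After deleting the rows and columns containing an entry $\pm1$, all remaining
entries therefore have modulus at most some $\rho\in(0,1)$. If any variables
remain, define $\delta$ from them as before. They have at most $2n$ different
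distributions, so $\delta(r)\to0$ as $r\to0$. Moreover, \eqref{eq:key} holds
for infinite sums, by passing to the mean-square limit of the partial sums.
Thus every remaining variable is Gaussian, which means that none remains.

Consequently $Y_{j,t}=\pm X_{\pi(j),t-m_j}$ for a permutation $\pi$, integers
$m_j$ and signs depending only on $j$. Since $K(z)X_t=K^*(z)Y_t$, column
$\pi(j)$ of $K(z)$ is $\pm z^{m_j}$ times column $j$ of $K^*(z)$. Both columns
are power series with non-zero constant term, so $m_j=0$. Hence $Y_t=QX_t$ and
$K(z)=K^*(z)Q$ for a signed permutation matrix $Q$. Setting $z=0$ gives
$B\Sigma=B^*\Sigma^*Q$, and so $k^*=k$. Since the proof of Lemma
\ref{lem:polynomials} does not use \eqref{eq:invertible}, we conclude as in
Theorem \ref{thm:main}.
\end{proof}

\section{Conclusion}

We have proved the identification theorem of \citet{Fun19} from an orthogonal
projection, a degree count for polynomial matrices, and the second-order
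expansion of a characteristic function. Independence of the components enters
only through estimate \eqref{eq:key}, and no characterization theorem for the
normal distribution is invoked.

\end{document}
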